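# Approximating the Value of Time-Bounded Weighted Timed Games with Hidden Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vialard and Ouaknine showed that the value of a time-bounded weighted timed game can be approximated in 4-ExpTime, provided the game is turn-based and has perfect information. We extend their theorem to games in which the environment can interrupt the controller and controls a hidden mode that determines the cost rates. Clocks and transition weights remain visible, and all weights may have either sign. Approximation for these games is in 3-ExpSpace, hence still in 4-ExpTime. The same holds when the cost is computed by registers updated with min and max.

When the value is finite, the error of value iteration after $k$ steps is $O((\log k)^{-c})$, where $c>0$ depends on the game. For one fixed game it is $\Theta(1/\log k)$. Hiding either clock resets or signed transition weights makes approximation impossible, even in bounded time.

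## 1 Introduction

Weighted timed games (WTGs) model the optimal control of real-time systems. They are played on a timed automaton [3] in which transitions have weights and locations have cost rates. The controller, Min, wants to reach a goal cheaply, and the environment, Max, opposes her.

Comparing the value of such a game with a threshold is undecidable [6], even with two clocks and in bounded time [14]. In general the value cannot be approximated either [13], although it can for almost-divergent games [6, 8]. Recently, Vialard and Ouaknine [17] gave a 4-ExpTime approximation algorithm for *time-bounded* games, through a triple-exponential bound on the number of steps of value iteration.

In their games Min sees the whole state, and nothing happens while she waits. A real controller often does not know the rate at which it is paying, since that rate may depend on an unobserved load or fault. Imperfect information is a familiar source of undecidability, both in timed control [5] and in untimed quantitative games [12].

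In this paper, we show that time-bounded games remain approximable when part of the state is hidden. Max secretly moves among finitely many *modes*, which determine the rates and the transitions available to him. He may also interrupt Min's delays, as in [1, 4]. Min observes delays and transitions, and therefore knows the clocks and the transition weights. We prove the following.

- Approximation for these games is in 3-ExpSpace (Theorem 14), and value iteration converges at an explicit rate when the value is finite (Theorem 9). Both results hold for the larger class of games whose cost is computed by min/max registers.
- For a fixed game, the number of iterations in [17] is polynomial in $1/\epsilon$, whereas ours is exponential in a power of $1/\epsilon$. An exponential is unavoidable: one game with hidden modes needs $2^{\Theta(1/\epsilon)}$ iterations (Proposition 15).
- If clock resets or signed transition weights can also be hidden, no approximation algorithm exists (Proposition 16).

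**Structure of the article.** Section 2 reduces our games to a normal form. Section 3 proves that its value function is Lipschitz-continuous. Section 4 bounds the convergence speed of value iteration, and Section 5 gives the lower bounds.

Three preparatory ideas come from [17]: proving Lipschitz-continuity, relaxing strict guards, and storing transition weights in the state. The main argument of [17] repeatedly selects a location of least rate. That is unavailable here, because a location has a vector of rates. Instead, we let Min replay a strategy with very short delays at a magnified scale. We control the error with a quadratic penalty, a device from extremal aiming [15] and viscosity solutions [10]. The closest untimed published result that we know is Colcombet and Daviaud's approximate comparison of distance automata [9], which has no alternation between players and no real-valued delays.

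## 2 Definitions

### 2.1 Weighted timed games, registers and hidden modes

A *guard* is a conjunction of constraints $y\bowtie k$, with $y$ a clock, ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $k\in\mathbb N$. Numbers are written in binary, and $\|\cdot\|$ is the supremum norm.

An *arena* has $d$ clocks and finitely many locations, each owned by Min or Max. Some locations are *goals*. A transition $t$ has a source, a target, a guard, a set of clocks to reset, and a weight $w(t)\in\mathbb Z$. It belongs to the owner of its source, unless it is an *interrupt*: interrupts leave locations of Min and belong to Max.

Play starts from a given location and rational clock valuation, and stops at a goal. The owner of the current location proposes a delay $\delta\ge0$ and one of their transitions whose guard holds after that delay. If the owner is Min, then Max may substitute a delay $\delta'\le\delta$ and an interrupt whose guard holds after $\delta'$. We assume that the owner always has a move.

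The arena is *time-bounded* if, for some $\mathcal T\in\mathbb N$, every run from the initial configuration lasts at most $\mathcal T$ time units.

An *update* is a map $\mathbb R^r\to\mathbb R^r$ each of whose coordinates is a term built from the variables using min and max. Updates are 1-Lipschitz. The next definition is in the spirit of cost register automata [2].

**Definition 1 (Register WTG).** A *register WTG* is an arena with $r$ real registers, initially $0$, together with:

- a rate vector $w(\ell)\in\mathbb Z^r$ for each location;
- an update $\pi_t$ for each transition;
- for each goal, an *output* term $g_\ell$ built from the registers using min, max and addition of integers.

Waiting $\delta$ in $\ell$ and then taking $t$ changes the registers from $v$ to $\pi_t(v+\delta w(\ell))$. A play that ends in a goal $\ell$ with registers $v$ has weight $g_\ell(v)$ plus the sum of its transition weights. Infinite plays have weight $+\infty$.

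The games of [17] are the case of one register, no interrupts, and identity updates and outputs.

**Definition 2 (Hidden modes).** A *WTG with hidden modes* is an arena with a finite set $M$ of modes, at least one of them initial, together with:

- rates $w(\ell,i)\in\mathbb Z$ and, at goals, final weights $\varphi(\ell,i)\in\mathbb Z$, for $i\in M$;
- a preorder $\leadsto_\ell$ on $M$ for each location;
- a relation $\to_t$ on $M$ for each transition, under which every mode has a successor if $t$ belongs to Min.

Max picks an initial mode. In $\ell$ he may switch mode along $\leadsto_\ell$ at any moment, finitely often per delay. When $t$ is taken he picks a $\to_t$-successor of the mode, and he may use a transition of his own only if such a successor exists. The weight of a finite play is the integral of the rate, plus the transition weights, plus the final weight. Min's strategies depend only on past delays and transitions.

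In both models, $\mathsf{Val}$ is the infimum, over Min's strategies, of the supremum of the weights of the plays consistent with the strategy. The *Approximation problem* asks, given a game and a rational $\epsilon>0$, for a number within $\epsilon$ of $\mathsf{Val}$, or for $\mathsf{Val}$ itself if it is infinite. We define $\mathsf{opt}_k$ like $\mathsf{Val}$, but give weight $+\infty$ to plays with more than $k$ transitions.

The following is a timed version of the knowledge construction of [12].

**Lemma 3.** A WTG with hidden modes, with location set $L$, has the same $\mathsf{Val}$ and $\mathsf{opt}_k$ as a register WTG with locations in $L\times2^M$, the same clocks, and $|M|$ registers. Time bounds are preserved.

*Proof.* After a visible run, store in the location the set $M'$ of modes that are possible. For $i\in M'$, register $v_i$ holds the largest rate cost of a history of modes that ends in $i$. During a delay, a history costs no more than the one that switches at once to the most expensive mode it visits and makes its remaining switches at the end. Hence a delay $\delta$ followed by $t:\ell\to\ell'$ gives
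$$v'_j=\max\{v_i+\delta w(\ell,i)\ :\ i\in M',\ i\leadsto_\ell\cdot\to_t\cdot\leadsto_{\ell'}j\}.$$
The new set consists of the modes $j$ for which this maximum is over a non-empty set. The transition is kept only if there is such a mode. The output is $\max_{i\in M'}(v_i+\varphi(\ell,i))$.

Min has the same strategies in both games. A finite visible play receives the largest weight of its histories, and an infinite one has a history by König's lemma. ∎

### 2.2 Min-cost reachability games

A *min-cost reachability game* is a WTG without clocks or rates. Suppose it has $n$ vertices and weights in $[-W,W]$. It is determined, its values $\mu(q)$ are computable in time polynomial in $n$ and $W$, and the finite values are integers in $[-nW,nW]$ [7].

**Lemma 4.** If $\mu(q)\le c$ with $c\in\mathbb Z$, then from $q$ Min can secure weight at most $c$ within $n(2nW+|c|+2)$ moves.

See Appendix A for the proof.

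### 2.3 Region construction and flow games

**Definition 5 (Flow game).** A *flow game* has $n$ states, and configurations $(q,x)$ with $x=(x_0,\dots,x_{m-1})\in\mathbb R^m$. The coordinate $x_0$ is the time. Each state $q$ has a *watched* coordinate $\omega(q)\ne0$ and a rate vector $w_q\in[-1,1]^m$, with rate $1$ on $x_0$ and rate $0$ on $x_{\omega(q)}$. The *remaining time* is
$$\mathsf{rem}(q,x)=\max(0,\,1+x_{\omega(q)}-x_0).$$
A delay $\delta\le\mathsf{rem}$ adds $\delta w_q$ to $x$. Edges carry updates that leave $x_0$ unchanged. There are four kinds of states.

- A *final* state ends the play with a 1-Lipschitz payoff $g_q(x)$.
- In a *choice* state, its owner takes an edge without delay.
- A *waiting* state has a *completion* successor, a *pre-emption* successor, or both, reached without update. Min proposes $\delta\in[0,\mathsf{rem}]$, and must propose $\mathsf{rem}$ if there is no completion successor. Max then chooses between completion after delay $\delta$ and pre-emption after any delay $\delta'\in[0,\delta]$, as far as these successors exist.
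- A *gate* has a single edge. Depending on the gate, it is taken either at once or after delay $\mathsf{rem}$.

Only an edge leaving a gate may change which coordinate is watched, or modify that coordinate. Every path meets at most $P$ gates, and Min can force a final state from every state. Infinite plays pay $+\infty$.

The gates divide a play into at most $P+1$ *phases*. In the *strict* version of a flow game, the delays chosen in waiting states must lie in $(0,\mathsf{rem})$; Min's forced proposal $\mathsf{rem}$ is unaffected.

**Lemma 6.** Given a time-bounded register WTG, one can decide whether its value is $+\infty$, $-\infty$ or finite. If it is finite, one can build a flow game of dimension $m=d+r+2$, a configuration $c_0$, and positive integers $W,k_0$ with the following properties.

1. In every configuration reachable from $c_0$ we have $\mathsf{rem}\le1$. In the strict game we also have $\mathsf{rem}>0$.
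2. The strict game has value $\mathsf{Val}/W$ at $c_0$.
3. If $c<\mathsf{Val}+1$ and Min can secure $c/W$ within $k$ steps of the strict game, then $\mathsf{opt}_{k+k_0}\le c$.

The running time and the numbers $n,P,W,k_0$ are at most exponential in the size of the input. This remains true if the input is first passed through Lemma 3.

*Proof idea.* For each clock we record the last time it was an integer, and we watch the oldest such time. The accumulated transition weight matters only within a bounded range, so it can be stored in the state. The full proof is in Appendix A.

### 2.4 Value iteration algorithm

In a flow game, let $V_0$ be the payoff on final states and $+\infty$ elsewhere. Let $V_{k+1}(c)$ be the value of the one-step game from $c$ with payoff $V_k$, where final states keep their payoff. Thus $V_k$ is the value when Min must finish within $k$ steps. The sequence is non-increasing, and we write $V$ for its limit.

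## 3 Continuity and slope of the value function

**Theorem 7.** Let $\Lambda=3^{P+1}$. Each function $V_k(q,\cdot)$ is either identically $+\infty$ or $\Lambda$-Lipschitz. Each $V(q,\cdot)$ is finite and $\Lambda$-Lipschitz.

*Proof.* Describe a proposal as a fraction of $\mathsf{rem}$, and a pre-emption as a fraction of the proposal. The available actions then do not depend on $x$. Apply one sequence of actions from two configurations with the same state.

Suppose a phase starts at $x$ in one play and at $x'$ in the other. Within the phase, the delays are fixed multiples of the initial $\mathsf{rem}$, with coefficients of sum at most $1$. The two sequences of delays therefore differ by at most $2\|x-x'\|$ in total. Updates are 1-Lipschitz, so the phase multiplies the distance by at most $3$. This proves the first claim.

Similarly, a phase increases $\|x\|$ to at most $3\|x\|+1$. Hence the payoffs from a given configuration are bounded. As $V_n$ is finite, so is $V$. ∎

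**Corollary 8 (Relaxing guards).** For the flow game of Lemma 6, the strict game from $c_0$ has $k$-step value $V_k(c_0)$ and value $V(c_0)$. In particular $\mathsf{Val}=W\cdot V(c_0)$.

*Proof.* When $\mathsf{rem}>0$ and the payoff is continuous, the one-step game has the same value as its strict version. Induction gives the first claim, so the strict value is at most $V(c_0)$.

By Theorem 7, $V_k$ tends to $V$ uniformly on compact sets. Thus $V$ is a fixed point of the one-step operator, strict or not. For any $\gamma>0$, Max can keep $V$ from dropping by more than $\gamma2^{-j}$ at step $j\ge1$. Every finite play then pays at least $V(c_0)-\gamma$. ∎

## 4 Convergence speed of value iteration

Our main result makes this convergence effective.

**Theorem 9.** Consider a time-bounded game of finite value with $d$ clocks, which is either a register WTG with $r$ registers or a WTG with $r$ hidden modes. One can compute a number $C$, at most doubly exponential in the size of the game, such that for $0<\epsilon\le1/2$,
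$$k\ge2^{\,C/\epsilon^{\,d+r+3}}\quad\Longrightarrow\quad\mathsf{Val}\le\mathsf{opt}_k\le\mathsf{Val}+\epsilon.$$

We work in the flow game. For $\kappa>0$, define the *potential*
$$U(c)=\Lambda^{-1}\min_{k\ge0}\,\bigl(V_k(c)+\kappa k\bigr).$$
By Theorem 7 the minimum exists and $U$ is 1-Lipschitz. All bounds below are independent of $\kappa$, which will tend to $0$.

**Lemma 10.** At a choice state of Min, some edge strictly decreases $U$. At a choice state of Max and at a gate, every step does. At a waiting configuration $c=(q,x)$ there is a proposal $\delta(c)$ all of whose outcomes strictly decrease $U$, and
$$U(q,x+\gamma w_q)\le U(c)\qquad\text{for }0\le\gamma\le\delta(c).$$

*Proof.* Let $k\ge1$ attain the minimum at $c$, and let Min move optimally for $V_k(c)$. Every outcome $c'$ has $V_{k-1}(c')\le V_k(c)$, so $U(c')<U(c)$. From $(q,x+\gamma w_q)$, the proposal $\delta(c)-\gamma$ produces a subset of the same outcomes, which gives the last claim. ∎

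We give Min one more move. In a waiting state she may *pause* for $\gamma\le\mathsf{rem}$. Max may pre-empt after any delay up to $\gamma$, if the state allows pre-emption. If he does not, $\gamma$ elapses and the state is unchanged. A pause can be merged with the proposal that follows it, so pauses do not change $V_k$.

### 4.1 Zooming in on a face

Let $a$ map the coordinates to $\{1,\dots,p\}$. For $b\in\mathbb R^p$, write $b\circ a$ for the vector $(b_{a(j)})_j$. A *face of dimension $p$* is a set
$$\{(q,b\circ a):b_1<\dots<b_p\},$$
where the state $q$ is fixed and $a$ is surjective. The faces partition the configurations. List them as $S_1,\dots,S_F$ in order of non-decreasing dimension, so that $F\le nm^m$.

Let $Z_0$ be the set of configurations that are final, are at a gate, or have $\mathsf{rem}=0$. Put $Z_i=Z_0\cup S_1\cup\dots\cup S_i$. Each $Z_i$ is closed, because the boundary of a face lies in faces of lower dimension. Configurations with different states are at infinite distance.

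**Definition 11.** Property $\mathcal D(i,\theta,K)$ states that for all $\kappa,h>0$ and every configuration $c$, Min has a strategy with pauses that crosses no gate and stops after at most $K$ steps and $h$ time units. It stops in a configuration $c'$ such that

- $U(c')\le U(c)+\theta h$, and
- at least $h/2$ time units have elapsed, or $\operatorname{dist}(c',Z_i)\le\theta h$.

Since $Z_F$ contains every configuration, $\mathcal D(F,\theta,0)$ holds. We reach $i=0$ by showing how Min lets time pass near one more face.

**Lemma 12.** Assume $\mathcal D(i+1,\theta,K)$, where $1/\theta\ge100$ is an integer, and put $N=n(3m/\theta)^m$. Let $H>0$, and suppose that
$$\operatorname{dist}(c,S_{i+1})\le\theta H,\qquad\operatorname{dist}(c,Z_i)>101H.$$
Then from $c$, Min has a strategy that crosses no gate and stops after at most $2^{O(N/\theta)}(K+1)$ steps and $5H$ time units. It stops in a configuration $c'$ such that

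- $U(c')\le U(c)+150\theta H$, and
- at least $H$ time units have elapsed, or $\operatorname{dist}(c',Z_i)\le101H$.

Here and below, the constants in $O(\cdot)$ exponents are absolute.

*Proof idea.* Near the face, the game is invariant under dilations and under translations along the face. The moves of Lemma 10 may leave the face and return to it after an arbitrarily short time. Min computes such an excursion in a virtual play and performs a magnified copy of it. She starts the virtual play at a point that minimises $U$ plus a quadratic penalty, which ensures that magnification costs little.

Max may instead prolong the excursion, and then the magnification must be undone. Each time the scale doubles, Min rounds the shape of the configuration to a finite grid. She then moves the virtual play to the largest scale at which that shape is acceptable. No shape can recur, so the virtual scale catches up with the real one after boundedly many doublings. The full proof is in Appendix B.

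### 4.2 Zooming out

**Lemma 13.** If $1/\theta$ is a positive integer, then $\mathcal D(0,\theta,K)$ holds for some $K$ with $\log K\le2^{O(mF)}\theta^{-(m+1)}$.

*Proof.* We first show that the assumption of Lemma 12 implies
$$\mathcal D\bigl(i,\ 200\theta,\ 2^{O(N/\theta)}(K+1)\bigr).$$
Given $h$, put $H=\theta h$. Min plays in rounds. She starts a round whenever less than $h/2$ time has elapsed and the distance to $Z_i$ exceeds $101H$.

In a round she first applies $\mathcal D(i+1,\theta,K)$ with horizon $H$. If this takes less than $H/2$ time and ends farther than $101H$ from $Z_i$, it ends within $\theta H$ of $S_{i+1}$. In that case she also applies Lemma 12.

A round lasts at most $6H$ and raises $U$ by at most $151\theta H$. Every round but the last takes at least $H/2$, so there are at most $1/\theta$ rounds. The total time is at most $h/2+6H\le h$, and $U$ rises by at most $151\theta h$. This proves the implication.

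Now start from $i=F$, using precision $\theta/200^i$ at index $i$. This gives
$$\log K=O\bigl(Fn(3m)^m(200^F/\theta)^{m+1}\bigr),$$
and we have $n,m\le F$. ∎

*Proof of Theorem 9.* By Lemmas 3 and 6 we may work in the flow game. At the start of each phase, Min applies $\mathcal D(0,\theta,K)$ with $h=3$. As $\mathsf{rem}\le1$, less than $h/2$ time can elapse. She therefore reaches a gate, a final state, or a configuration with $\mathsf{rem}\le6\theta$, and $U$ rises by at most $3\theta$.

In the last case, she keeps a copy of the configuration in which $x_0$ is increased by $\mathsf{rem}$. In the copy all delays are zero. She plays there according to Lemma 10, and the two plays take the same edges. In the copy, $U$ strictly decreases and every coordinate holds one of $m$ fixed numbers. Hence a gate or a final state is reached within $nm^m$ steps. The real delays total at most $6\theta$, so the two plays stay within $12\theta$ of each other.

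Crossing a gate does not increase $U$. Each phase thus raises $U$ by at most $(3+6+12)\theta$. With $K'=(P+1)(K+nm^m+1)$, we obtain
$$V_{K'}(c_0)\le\min_k\,(V_k(c_0)+\kappa k)+21\Lambda(P+1)\theta.$$
Let $\kappa$ tend to $0$, and take $1/\theta=\lceil21\Lambda(P+1)W/\epsilon\rceil$. By Corollary 8,
$$\mathsf{Val}\le W\cdot V_{K'}(c_0)\le\mathsf{Val}+\epsilon.\tag{1}$$
Corollary 8 and Lemma 6(3) then give $\mathsf{opt}_{K'+k_0}\le\mathsf{Val}+\epsilon$. Finally, $F,P,W,k_0$ are exponential, $\Lambda$ is doubly exponential, and $m+1=d+r+3$. ∎

### 4.3 Complexity

> **Approximation Algorithm**
>
> **Input:** a time-bounded register WTG or WTG with hidden modes, and $0<\epsilon\le1$.
>
> **Step 1.** If there are hidden modes, apply Lemma 3.
>
> **Step 2.** Apply Lemma 6. If the value is infinite, return it.
>
> **Step 3.** Compute $K'$ satisfying (1) for precision $\epsilon/2$, and put $J=\lceil4K'\Lambda W/\epsilon\rceil$.
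>
> **Step 4.** Evaluate the $K'$-step flow game from $c_0$ depth-first, with the fractions in the proof of Theorem 7 restricted to multiples of $1/J$. Return $W$ times the result.

**Theorem 14.** The Approximation problem is in 3-ExpSpace for time-bounded register WTGs and for time-bounded WTGs with hidden modes.

*Proof.* A step involves at most two fractions, and $\mathsf{rem}\le1$. By Theorem 7, restricting them changes the value by at most $2\Lambda/J$ per step. The output is therefore within $\epsilon/2$ of $W\cdot V_{K'}(c_0)$, and within $\epsilon$ of $\mathsf{Val}$. The recursion has depth $K'$, which is triple-exponential, and each step adds $O(\log J)$ bits to the common denominator of the numbers stored. ∎

## 5 Lower bounds

With hidden modes, the number of iterations cannot be polynomial in $1/\epsilon$.

**Proposition 15.** There is a WTG with seven hidden modes, one clock, no interrupts and time bound $1$, for which $\mathsf{Val}=0$ and $\mathsf{opt}_k=\Theta(1/\log k)$.

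*Proof idea.* To pay at most $\epsilon$, Min must be prepared to double her delays about $1/\epsilon$ times. She must therefore begin with a delay of $2^{-\Omega(1/\epsilon)}$, and Max makes her start again immediately. See Appendix C.

Both visibility assumptions in Definition 2 are needed.

**Proposition 16.** No algorithm approximates the value of time-bounded WTGs with hidden modes within $1/3$ if the relations $\to_t$ are extended in either of the following ways:

- **(a)** they carry integer weights;
- **(b)** they test and reset two additional clocks, which Min does not observe.

This holds even when all rates are zero.

*Proof idea.* Min commits to a word, and Max selects a run of a max-plus automaton on it. In (b) the run is visible, and the hidden clocks hold Min to her word. See Appendix C.

## Conclusion

The value of a time-bounded weighted timed game can be approximated even when Max interrupts Min and conceals the rates, as long as clocks and transition weights are visible. Two questions remain. We have no matching lower bound for 3-ExpSpace. Also, Proposition 16(b) uses transition weights of both signs, and we do not know whether hidden clocks can be handled when those weights are non-negative.

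## A Proofs of Section 2

### A.1 Proof of Lemma 4

Let the *rank* of $(q,b)$ be the least number of moves within which Min can secure weight at most $b$ from $q$. It is non-increasing in the budget $b$. If $\mu(q)\le b$, the rank is finite by König's lemma. If moreover $b\ge nW$, it is at most $n$.

Starting from $(q,c)$, Min plays so as to decrease the rank, subtracting each edge weight from the budget. Whenever a vertex recurs, its budget must have strictly increased. By cutting cycles out of the play, we see that the budget never falls below $c-nW$. Once some vertex has occurred $2nW+|c|+1$ times, the budget is at least $nW$, and at most $n$ moves remain. ∎

### A.2 Proof of Lemma 6

**Regions.** Add a clock $z$, initially $0$, that is never reset or tested. A *tick* is an instant at which some clock reaches an integer by the passage of time. A *region* records the integer parts of the clocks, capped just above the largest constant, and the weak order of $0$ and the fractional parts.

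Region equivalence is a time-abstract bisimulation [3]. If a run had the same location and region at two ticks of $z$, the part between them could be repeated arbitrarily often. We may therefore take $\mathcal T$ to be one more than the number of pairs of a location and a region.

Let $W\ge1$ bound the absolute values of the rates. The coordinates of the flow game are:

- the time $x_0$;
- the registers, divided by $W$;
- for each of the $d+1$ clocks $y$, the number $\tau_y=x_0-\operatorname{frac}(y)$, which has rate $0$.

A tick or a reset of $y$ acts as the update $\tau_y:=x_0$. States store the location and the region. The watched coordinate is the least $\tau_y$, with ties broken in a fixed order in which $z$ comes first. In the strict game, $\mathsf{rem}$ is then the time until the next tick. As $\tau_y\le x_0$ always holds, item 1 follows.

**Moves.** The future is divided into *slots*: the present instant, the open interval up to the next tick, that tick, the following open interval, and so on. The region determines which transitions are enabled in each slot and to which regions they lead.

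The owner of the location selects a slot and one of their transitions enabled in it. By the time bound there are $O((d+1)\mathcal T)$ slots to choose from. The play then passes through the slots in order.

- An open slot that is crossed entirely is a gate, which waits $\mathsf{rem}$ and performs the tick.
- A selected open slot is a waiting state. The selected transition follows its completion if the owner is Min, and its pre-emption if the owner is Max.
- Suppose the owner is Min. In each earlier slot, and in a selected instant, Max may first choose an interrupt enabled there. If the slot is open, he sets its delay in a waiting state without completion. In a selected open slot, the enabled interrupts, if any, are offered to him after pre-emption.

A last edge carries the resets, update and weight of the transition taken. Its source is a gate if it resets the watched clock, and a choice state otherwise.

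In the strict version of this game, Min fixes her exact delay only after Max has declined the earlier interrupts. There is just one way to get there from her choice of slot, so she gains no information. Her strategies therefore correspond to those of the WTG, with the same outcomes. Each transition takes at least one step.

The watched coordinate changes only when it is assigned, and every gate assigns it. A clock $y\ne z$ is watched only while $\tau_y<\tau_z$. After $\tau_y$ is assigned, this inequality fails until the next tick of $z$. Keeping only reachable states, every path thus meets at most $P=(d+1)(\mathcal T+1)$ gates.

**Transition weights.** Let $\mu$ be the value function of the min-cost reachability game on this graph, with waiting states given to Max. Let $\mu_0$ be its value at the initial state. All outputs lie in $[-B,B]$, where $B=\mathcal TW+\max_\ell|g_\ell(0)|$. Either player can follow a strategy of the finite game regardless of the delays. Hence $\mathsf{Val}=\mu_0$ if $\mu_0$ is infinite, and $|\mathsf{Val}-\mu_0|\le B$ otherwise.

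Suppose $\mu_0$ is finite. In state $q$, with accumulated transition weight $a$, put $e=a+\mu(q)-\mu_0$. Store $e$ in the state and erase the edge weights. End the play in the following cases, with the payoff shown divided by $W$.

- If $e>2B$, the payoff is $\mu_0+B+1$.
- If $e<-2B$, the payoff is $\mu_0-B-1$.
- Otherwise, at a goal, the payoff is $\mu_0+e$ plus the output.

Every non-final state has finite $\mu$, so Min can force a final state. This is the required flow game.

Let $\mu_0-B-1\le c<\mu_0+B+1$. Once $e>2B$, Max can secure weight $\mu_0+B+1$ in the WTG. A strategy securing $c$ in the WTG therefore avoids this case, and secures $c/W$ in the strict flow game.

Conversely, a strategy securing $c/W$ in the strict flow game also avoids $e>2B$. If it reaches $e<-2B$, then $\mu(q)\le\mu_0-2B-1-a$. By Lemma 4, Min can then finish in the WTG with total weight at most $\mu_0-B-1$. Since $|e|\le2B$ held one step earlier, $|a|$ is at most exponential. So is the number $k_0$ of additional moves. This proves items 2 and 3.

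All sizes are polynomial in the numbers of locations and transitions, so the exponential of Lemma 3 is absorbed. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 12

Write $S_{i+1}=\{(q^*,b\circ a^*):b_1<\dots<b_p\}$, and choose a point $(q^*,y_0\circ a^*)$ of this face within $\theta H$ of $c$. That point is farther than $100H$ from $Z_i$. Hence consecutive entries of $y_0$ differ by more than $100H$, and the remaining time there exceeds $100H$.

Put
$$\sigma^*=\frac{\theta^2H}{5m},\qquad\beta=2^{-3N/\theta}\sigma^*,\qquad\eta_j=(\theta/2)^{N+1-j}\beta\quad(1\le j\le N+1).$$
Note that $\eta_1+\dots+\eta_{j-1}\le\theta\eta_j$.

**Shapes.** A *shape* is a triple $\lambda=(q,a,\xi)$, where $a$ maps the coordinates to $\{1,\dots,p\}$ and $\xi\in\mathbb R^m$. For a *base* $b\in\mathbb R^p$ and a *scale* $\rho>0$, let
$$\langle b,\rho\rangle\lambda=(q,\ b\circ a+\rho\xi).$$
We will check in Claim 1 that all bases, scales and shapes that we use satisfy
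$$\|b-y_0\|\le13H,\qquad\rho\|\xi\|\le8H.\tag{2}$$

Under (2), the entries of $b$ are more than $74H$ apart. The coordinates of $\langle b,\rho\rangle\lambda$ are therefore ordered as the pairs $(a(j),\xi_j)$ are ordered lexicographically. So an update acts on the shape independently of $b$ and $\rho$, and does not increase $\|\xi\|$. A delay $\rho\delta$ adds $\delta w_q$ to $\xi$.

As no gate is crossed, $a$ agrees with $a^*$ on the time and watched coordinates. Thus $\mathsf{rem}>56H$ everywhere within $H$ of $\langle b,\rho\rangle\lambda$. All delays below are at most $4H$, so they are legal. Consequently, *a play can be copied to another base and scale by rescaling its delays.*

A *grid shape* is one with $\xi\in(\theta\mathbb Z\cap[-1,1])^m$. There are at most $N$ grid shapes.

**The guide.** Writing $|\cdot|$ for the Euclidean norm, define on $\mathbb R^p$
$$f(b)=U(q^*,b\circ a^*),\qquad\Phi(y)=\min_z\Bigl(f(z)+\frac{|y-z|^2}{2\theta H}\Bigr).$$
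Let $z$ attain the minimum for $y$. Then $f(z)\le\Phi(y)\le f(y)$. Since $f$ is 1-Lipschitz, we also have $|y-z|\le2\theta H$. Given $z$, call a grid shape $\lambda$ *good at scale $\sigma$* if
$$U(\langle z,\sigma\rangle\lambda)\le f(z)+5\theta\sigma.$$

**The strategy.** Besides the real configuration, Min maintains two configurations with a common shape $\lambda$:

- a *shadow* $\langle y,s\rangle\lambda$;
- a *virtual* configuration $\langle z,\sigma\rangle\lambda$, with $\sigma\le s$.

The shadow makes the same moves as the real play, apart from the ignored delays and the corrections described below. Identical moves do not increase the distance between them.

Play consists of *excursions*. Each starts from the shape $(q^*,a^*,0)$ and a base $y$, the first with $y=y_0$. At its start, Min fixes a minimiser $z$ for $\Phi(y)$. An excursion is an opening followed by stages.

*Opening.* Here $\xi=0$, so no scales are needed yet. Consider the $j$-th step of the opening.

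- At a gate or a final state, Min stops.
- At a choice state of hers, she follows Lemma 10 for the virtual configuration. Max's choices are copied.
- At a waiting state, let $\delta$ be the proposal given by Lemma 10 for the virtual configuration. If $\delta=0$, she proposes $0$. If $0<\delta\le\beta$, she proposes $\beta$. If $\delta>\beta$, she pauses for $\beta$.

When $\delta\le\beta$, a completion successor exists, since $\mathsf{rem}>\beta$. If Max pre-empts after a delay below $\eta_j$, that delay is *ignored*: the shadow and the virtual play record a pre-emption with delay $0$.

Each step with zero virtual delay strictly decreases the virtual potential. The shapes $(q,a,0)$ encountered are therefore distinct, and $j\le N$.

The opening ends at the first positive real delay that is not ignored. Let $s\in[\eta_j,\beta]$ be this delay, and $q$ the state in which it is spent. The virtual play makes the same step with delay $\sigma=s\min(\delta,\beta)/\beta$. By Lemma 10 its potential is still at most $f(z)$. At scales $s$ and $\sigma$, the two plays now have a common shape with $\xi=w_q$. Round $\xi$ to the grid. The result is good at scale $\sigma$, and the shadow is corrected by at most $\theta s$.

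*Stage.* A stage starts with a grid shape $\lambda$ that is good at scale $\sigma\le s$. If $\sigma<\beta\le s$, Min first *raises* $\sigma$ to the largest scale in $(0,\beta]$ at which $\lambda$ is good. This scale exists by continuity of $U$.

She then applies $\mathcal D(i+1,\theta,K)$ to the virtual configuration with horizon $\sigma$. None of the proposals or pauses of that strategy exceeds $\sigma$, since Max could let it elapse in full. In the real play and the shadow, she uses the strategy with all delays multiplied by $s/\sigma$. It ends in a shape $\lambda'=(q',a',\xi')$ with
$$\|\xi'\|\le2,\qquad U(\langle z,\sigma\rangle\lambda')\le f(z)+6\theta\sigma.\tag{3}$$
Min then follows the first rule that applies.

1. *Stop*, if the total real time is at least $H$, or if the virtual configuration is within $2\sigma$ of $Z_i$.

2. *Double*, if the stage took at least $s/2$ real time. Round $\xi'/2$ to a grid vector $\xi''$, and start a new stage from $(q',a',\xi'')$ with
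$$s_{\rm new}=2s,\qquad\sigma_{\rm new}=\min\bigl(2s,\ 2(1+\theta)\sigma\bigr).$$
We have $\|\sigma_{\rm new}\xi''-\sigma\xi'\|\le4\theta\sigma$ and $10\theta\sigma\le5\theta\sigma_{\rm new}$. By (3), the new shape is good. The shadow is corrected by at most $\theta s_{\rm new}$.

3. *Return*, otherwise. By $\mathcal D(i+1,\theta,K)$, the virtual configuration is within $\theta\sigma$ of some $(q^*,b\circ a^*)\in S_{i+1}$.

   We show that $a'=a^*$. The map $a'$ is surjective: otherwise $(q',z\circ a')$ would lie in a face of lower dimension, and rule 1 would apply. For all $j$ we have $|b_{a^*(j)}-z_{a'(j)}|\le3\sigma\le12H$, while the entries of $z$ are more than $74H$ apart. Hence $a'$ is $a^*$ followed by a non-decreasing surjection of $\{1,\dots,p\}$ onto itself, which must be the identity.

   Put $\Delta=(b-z)/\sigma$. Then
$$\|\Delta\|\le3,\qquad\|\Delta\circ a^*-\xi'\|\le\theta,\qquad f(z+\sigma\Delta)\le f(z)+7\theta\sigma.\tag{4}$$
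   Min corrects the shadow by at most $\theta s$, and starts a new excursion with base $y+s\Delta$.

**Claim 1.** *At all times $s\le4H$, condition (2) holds, the total time is at most $5H$, and the real configuration is within $82\theta H\le H$ of the shadow.*

We argue by induction along the play. At the start of a stage, $s$ is at most four times the duration of the current excursion so far. For the first stage this holds because $s$ is a delay that has just elapsed. For later stages it follows from the condition of rule 2.

Rules 2 and 3 apply only while the total time is below $H$. Hence $s\le4H$, and $s\|\xi\|\le8H$. After such a rule, the next test of rule 1 comes after either one stage, or an opening and a first stage. The latter last at most $3\beta$ together. So the total time is at most $5H$.

A return moves $y$ by at most $3s$, which is at most twelve times the duration of the excursion. Thus $\|y-y_0\|\le12H$, and (2) holds for both $y$ and $z$.

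Consider an excursion whose latest real scale is $s$. Its ignored delays total at most $\theta s$, its roundings at most $2\theta s$, and its return correction at most $\theta s$. Their sum is at most $16\theta$ times its duration. An unfinished opening contributes at most $\theta\beta$, and the initial distance is at most $\theta H$. The total is at most $82\theta H$.

**Claim 2.** *In any stage with $\sigma\ne s$, we have $\sigma<s\le\sigma^*$.*

The first stage of an excursion with $s\ge\beta$ has $s<2\beta$. From then on, each stage starts with a raise as long as $\sigma<\beta$. Within an excursion, the raised scale depends only on the grid shape. These scales strictly increase, since rule 2 at least doubles $\sigma$. The shapes are therefore distinct, and there are at most $N$ raises.

At the next stage $\sigma\ge\beta$ and $s\le2^{N+1}\beta$. Each further doubling divides $s/\sigma$ by $1+\theta$, until the ratio reaches $1$, where it stays. As $(1+\theta)^{1/\theta}\ge2$, this takes at most $(N+1)/\theta$ doublings. Until then,
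$$s\le2^{(N+1)(1+1/\theta)}\beta\le\sigma^*.$$

**Claim 3.** *At a return, $\Phi(y+s\Delta)\le\Phi(y)+9\theta s$.*

If $\sigma=s$, use $z+s\Delta$ as a candidate in the minimum defining $\Phi(y+s\Delta)$. The penalty is unchanged, and (4) gives the claim.

Otherwise both scales are at most $\sigma^*$, by Claim 2. Since $|\Delta|^2\le9m$,
$$\frac{\rho|\Delta|^2}{2\theta H}\le\theta\qquad\text{for }\rho\in\{\sigma,s\}.$$
Compare the minimiser $z$ for $\Phi(y)$ with the candidate $z+\sigma\Delta$. By (4),
$$\frac{(y-z)\cdot\Delta}{\theta H}\le\frac{f(z+\sigma\Delta)-f(z)}{\sigma}+\frac{\sigma|\Delta|^2}{2\theta H}\le8\theta.$$
This bound no longer involves the virtual scale. Using $z$ as a candidate for $y+s\Delta$, we get
$$\Phi(y+s\Delta)\le\Phi(y)+s\,\frac{(y-z)\cdot\Delta}{\theta H}+\frac{s^2|\Delta|^2}{2\theta H}\le\Phi(y)+9\theta s.$$

**Potential when Min stops.** By Claim 3, an excursion that returns raises $\Phi$ by at most $36\theta$ times its duration. Such excursions last less than $H$ in total. In the last excursion, therefore,
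$$f(z)\le\Phi(y)\le f(y_0)+36\theta H\le U(c)+37\theta H.$$
By (3), the virtual potential is at most $f(z)+24\theta H$. This also holds if Min stops in an opening.

By Claim 2, the shadow is within $2\theta H+2\sigma^*\le3\theta H$ of the virtual configuration. By Claim 1, the real configuration $c'$ is then within $85\theta H$ of it. Hence
$$U(c')\le U(c)+(37+24+85)\theta H\le U(c)+150\theta H.$$
If less than $H$ time has elapsed, the virtual configuration is within $8H$ of $Z_i$, so $c'$ is within $9H$ of $Z_i$.

**Number of steps.** Each stage directly follows an opening or a stage that lasted at least $\eta_1/2$. There are thus at most $10H/\eta_1$ stages, and at most one more opening than there are stages. Stages take at most $K$ steps and openings at most $N$. Finally,
$$H/\eta_1=(2/\theta)^N\cdot2^{3N/\theta}\cdot5m/\theta^2=2^{O(N/\theta)}.\qquad∎$$

## C Proofs of Section 5

### C.1 Proof of Proposition 15

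We first describe a register WTG. It has one clock $x$, which starts at $0$ and is never reset, and every guard includes $x\le1$. Min owns the initial location $a$ and a location $b$, and Max owns a location $c$. Transition weights are zero. There are six registers, with the following rates.

| | $r_0$ | $r_A$ | $r_B$ | $r'_A$ | $r'_B$ | $r_E$ |
|---|---|---|---|---|---|---|
| $a$ | 0 | 1 | 0 | −1 | 0 | 1 |
| $b$ | 0 | 0 | −1 | 0 | 1 | −1 |
| $c$ | 0 | 0 | 0 | 0 | 0 | 0 |

The transitions are:

- $a\to b$ and $b\to c$, with no update;
- *continue*, $c\to a$, with $r'_A:=r_A$ and $r'_B:=r_B$;
- *abort*, $c\to a$, setting all registers to $\max(r_0,r'_A,r'_B)$;
- *close*, $a\to a$, setting all registers to $\max(r_0,r_E)$;
- *exit*, from $a$ to the goal, with guard $x=1$ and output $\max(r_0,r_E)$.

To obtain hidden modes, take the registers as initial modes, with no silent switches. Let $i\to_tj$ when $i$ occurs in the term assigned to $j$. Send modes without a successor to a seventh, absorbing mode of rate $0$. Give final weight $0$ to $r_0$ and $r_E$, and $-2$ to the other modes. All accumulated costs are at most $1$ and $r_0\ge0$. By the proof of Lemma 3, visible plays then have the same weights in both games.

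Aborts, closes and the exit cut a play into *blocks*. A *lap* is a passage through $a,b,c$. Let $A_j$ and $B_j$ be the times spent in $a$ and $b$ during the first $j$ laps of a block. Aborting at lap $j$ costs
$$\max(0,\ 2A_{j-1}-A_j,\ B_j-2B_{j-1}).$$
Closing or exiting costs $\max(0,A-B)$, where $A$ and $B$ are the totals for the block. The weight of a play is the sum of these costs, so it is non-negative.

*Upper bound.* Let $1/\theta$ be a positive integer and $s=\theta2^{-1/\theta}$. Min plays $A_j=2^{j-1}s$ and $B_j=j\theta A_j$. After lap $1/\theta$ she closes at no cost. An abort costs $\theta A_j$, so aborts cost at most $\theta$ in total.

When $x$ reaches $1$, she completes the current lap and exits. This costs at most $\theta$ more, since she spends at most $\theta$ time units in a block. Every other lap lasts at least $s$. She thus secures $2\theta$ within $O(1/s)$ transitions. Hence $\mathsf{Val}=0$ and $\mathsf{opt}_k=O(1/\log k)$.

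*Lower bound.* Let $\theta\le1/8$, $J=\lfloor1/(8\theta)\rfloor$ and $\gamma=(2/3)^{J-1}$. Write $L_j=A_j+B_j$. Max never waits. He aborts at lap $j$ if this costs Min at least $\theta L_j$, or if $L_j\le\gamma$. Otherwise he continues.

For a lap at which he continues, put $f_j=B_j/L_j$. Then $f_1<\theta$ and $L_1>\gamma$. If he also continues at lap $j+1$, then
$$B_{j+1}-\theta L_{j+1}<2f_jL_j,\qquad A_{j+1}+\theta L_{j+1}>2(1-f_j)L_j.$$
Multiplying these by $1-f_j$ and $f_j$ respectively, and comparing, gives $f_{j+1}\le f_j+\theta$. So $f_j\le1/8$ for $j\le J$, and the second inequality gives $L_{j+1}>\frac32L_j$.

Continuing at lap $J$ would force $L_J>1$, so Max aborts no later than that lap. Whenever Min closes or exits, we thus have $B\le(A+B)/8$, and she pays at least $\frac34(A+B)$.

Each block therefore either costs at least $\theta$ times its duration, or lasts at most $\gamma$. The durations sum to $1$. A play of weight at most $\theta/2$ must contain at least $1/(2\gamma)=2^{\Omega(1/\theta)}$ blocks of the second kind. Hence $\mathsf{opt}_k=\Omega(1/\log k)$. ∎

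### C.2 Proof of Proposition 16

A max-plus automaton $\mathcal A$ has integer weights on its transitions. It maps a word $u$ to the largest weight $\mathcal A(u)$ of an accepting run, or to $-\infty$ if there is none. It is undecidable whether $\mathcal A(u)\ge0$ for all non-empty $u$ ([16]; see [11, Theorem 1 of the arXiv version]). We make $\mathcal A$ complete by adding a rejecting sink.

In each case we build a game of value $\inf_u\mathcal A(u)\in\mathbb Z\cup\{-\infty\}$. An approximation within $1/3$ would decide whether this value is non-negative.

Both games end with a run of $\mathcal A$ having been chosen by Max. If it is accepting, he moves to the goal. Otherwise he moves to a location where Min may repeat a loop of weight $-1$ before going to the goal. These moves take no time. A visible clock, reset by every transition, enforces zero or positive delays where we require them.

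**(a)** All delays are zero. Min spells a non-empty word $u$ followed by an end marker. The mode follows a run of $\mathcal A$ on $u$ and collects its weights. Min observes nothing before the marker, so the value is $\inf_u\mathcal A(u)$.

**(b)** Min first spells a non-empty word between a start marker and an end marker. She does so at strictly increasing times in $[0,1)$, beginning at time $0$, and Max makes no visible move. She then spells a second such word at strictly increasing times in $[1,2)$, beginning at time $1$.

Along the second word, Max visibly builds a run of $\mathcal A$. He chooses its initial state after the start marker and a transition after each letter, without delay, and the weights of these transitions are paid. To avoid deadlocks, Min can always move at once to a sink, which has only a zero-delay loop. The time bound is $2$.

The hidden clocks $x$ and $y$ test that the second word copies the first, as in the undecidability proof of [3]. Max may secretly reset $x$ at one symbol of the first word and $y$ at the next, storing the latter symbol in the mode. Suppose a symbol of the second word then occurs when $x=1$. If the symbol after it is not the stored one, or does not occur when $y=1$, the mode becomes *caught*. After the second end marker, Max may move to the sink if the mode is *caught*.

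By induction on positions, no hidden choice catches Min if and only if the second timed word is the first shifted by one time unit. To avoid weight $+\infty$, she must therefore repeat her first word $u$, whatever Max does. Max knows $u$ before he builds his run, so the value is again $\inf_u\mathcal A(u)$. ∎
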